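# Optimal bounded-influence estimators of functional principal directions

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G35, 62H25, 62R10

*Keywords:* Bahadur expansion; Functional principal component; Gross-error sensitivity; Influence function; Optimal B-robustness; Projection pursuit

## Abstract

Bali and Boente (2015) found that projection-pursuit estimators of functional principal directions have an unbounded influence function, even with a robust scale. We determine the best influence function that a principal direction can have, and construct an estimator that has it. The central model is a centred Gaussian law with injective covariance operator, and the direction belongs to a simple eigenvalue. Among Fisher-consistent functionals that are differentiable along the model, the infimum of the gross-error sensitivity lies between $\sqrt{\pi/2}$ and $\pi/2$ times the asymptotic root mean squared error of the classical estimator. For every larger bound on the sensitivity, we find the influence function of least variance and attain it with a functional built from robust scales of random projections. We also prove a finite-sample Bahadur expansion under a fraction $\epsilon$ of arbitrary added outliers. For eigenvalues $j^{-a}$ and a bound equal to a fixed multiple of the infimum, the expansion holds for the $k$-th direction whenever $k\log^{5/2}(k+1)(\epsilon+n^{-1/2})\to0$. The sensitivity is then of order $k$, against at least $k^{a+1}$ for spherical principal components.

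## 1. Introduction

Principal component analysis is the usual first step in the study of a sample of curves, and a few atypical curves can change its output completely. Two families of robust alternatives have known influence functions.

The first goes back to Li and Chen [15], who maximize a robust scale of the projected data. Bali et al. [3] extended it to Hilbert spaces. Croux and Ruiz-Gazen [8] computed the influence function for vectors, and Bali and Boente [2] did so for functional data. In both settings the directions have unbounded influence. The second family consists of the spherical principal components of Locantore et al. [16], studied in [9,5]. Their influence function is bounded, but the bound is at least of the order of the inverse eigenvalue gap, which grows very quickly with the order of the direction.

It is therefore natural to ask how small the influence on a principal direction can be, and what this costs in efficiency. This is Hampel's optimality problem. Its solution is classical for a finite-dimensional parameter [11,14,20], and there is a version with infinite-dimensional nuisance parameters [21]. Here the target itself is infinite-dimensional, and the optimal weights depend on the whole unknown spectrum. Moreover, functional methods use a number of directions that grows with the sample size, so an answer for a fixed order is not enough.

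Directions of increasing order are well understood for uncontaminated data; see Jirak and Wahl [13], Wahl [22], Jirak et al. [12] and Yan and Yao [23]. Under contamination, Chen et al. [7] and Minasyan and Zhivotovskiy [19] obtain optimal rates for the covariance in operator norm. The bounds that these imply for a direction again involve the inverse absolute gap, and they give neither an influence function nor exact constants.

We solve Hampel's problem at a centred Gaussian model with injective covariance, for any direction with a simple eigenvalue. Theorem 3.1 identifies the least sensitivity and the optimal influence functions, by the duality argument of Hampel and Krasker. The main work lies in attaining them. Theorem 4.1 gives a finite-sample expansion of a new estimator, uniformly over all contaminations. Its leading terms have exactly the optimal variance and sensitivity. For polynomially decaying eigenvalues, the remainder is negligible for orders up to $\min(\sqrt n,1/\epsilon)$, apart from logarithmic factors.

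The construction keeps the projection index of [3], but averages it over Gaussian directions instead of maximizing it. The law of these directions is then concentrated, step by step, around the required part of the spectrum. Several ingredients have precedents. Fitting a quadratic form to robust scales of projections is an idea of Maronna et al. [17]. Gaussian perturbations of directions, combined with a change of measure, are used in [10,19]. Our weighted perturbation bounds follow the point of view of [13], and the final correction is a one-step estimator as in Bickel [4].

Section 2 fixes the notation and Section 3 derives the optimal influence function. Section 4 defines the estimator and states the main theorem. Section 5 treats directions of increasing order, and Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The model

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, and write $(u\otimes v)w=\langle v,w\rangle u$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. For a scalar $m$ and a Hilbert–Schmidt operator $B$, put
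$$\|mI+B\|_+=|m|+\|B\|_{\rm HS}.$$
This norm is submultiplicative. We write $Ph=\int h\,dP$, and $\Phi$ is the standard normal distribution function.

Throughout, $X\sim P=N(0,\Gamma)$. The centre is taken as known. The operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. Under $P$ the scores $\xi_j=\langle x,\phi_j\rangle/\sqrt{\lambda_j}$ are independent standard normal variables.

Fix $k$ such that $\lambda_k$ is simple. With $\lambda_0=\infty$, let
$$g_k=\min(\lambda_{k-1}-\lambda_k,\lambda_k-\lambda_{k+1}),\qquad b_k=\frac{\lambda_k}{g_k},$$
$$r_k=b_k+\sum_{j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|},\qquad m_k=1+\log\frac{\operatorname{tr}\Gamma}{g_k}.$$
The quantity $r_k$ is the relative rank of [13]. Define also
$$R=\sum_{j\ne k}\frac{\phi_j\otimes\phi_j}{\lambda_k-\lambda_j},\qquad v_j=\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_k-\lambda_j},\qquad V_k=\sum_{j\ne k}v_j^2 .$$
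Then $1\le b_k\le r_k$ and $V_k\le b_kr_k$. For $a=(a_j)_{j\ne k}\in\ell^2$, put
$$Y_a=\xi_k\sum_{j\ne k}a_j\xi_j\phi_j .$$
The influence function of the classical $k$-th direction is $\langle x,\phi_k\rangle Rx=Y_v$; see [2, Eq. (13)]. Its mean squared norm is $V_k$.

### 2.2. Admissible influence functions

The influence function of a functional $T$ is
$$\mathrm{IF}(x;T,P)=\lim_{\epsilon\downarrow0}\frac{T((1-\epsilon)P+\epsilon\delta_x)-T(P)}{\epsilon}.$$
The supremum of its norm is the gross-error sensitivity. Directions are signed to have a nonnegative inner product with $\phi_k$.

Fisher-consistency constrains the influence function. Let $P_s$ be the image of $P$ under the rotation of the plane of $\phi_k,\phi_j$ that sends $\phi_k$ to $\phi_k\cos s+\phi_j\sin s$. The density $dP_s/dP$ has derivative $\xi_k\xi_j/v_j$ in $L^2(P)$ at $s=0$. Suppose that $T$ is Fisher-consistent, with a centred influence function $\psi\in L^2(P;\mathcal H)$. Suppose also that $T$ is *differentiable along the model*, meaning that
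$$T(P_s)-T(P)=P_s\psi+o(s)$$
for each of these rotations. Differentiating at $s=0$ gives the following identities.

**Definition 1.** A function $\psi\in L^2(P;\mathcal H)$ is *admissible* if $P\psi=0$ and
$$P(\psi\,\xi_k\xi_j)=v_j\phi_j\qquad\text{for all }j\ne k. \tag{1}$$

These are the usual side conditions of Hampel's problem [11, Ch. 4]. By Le Cam's third lemma, they also hold for every regular asymptotically linear estimator. By Bessel's inequality, they imply $P\|\psi\|^2\ge V_k$.

The influence function in [2, Theorem 3.1] has coordinates $v_j\,\mathrm{DIF}(\xi_k)\,\xi_j$ for $j>k$, where DIF is the derivative of the influence function of the scale. These are linear in $\xi_j$, so no choice of scale makes that function both admissible and bounded.

## 3. The optimal influence function

Let $H_c(y)=y\min(1,c/\|y\|)$ be the projection onto the ball of radius $c$. Put $F(0)=I$ and, for $y\ne0$,
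$$F(y)=(2\Phi(s)-1)I-2s\Phi'(s)\frac{y\otimes y}{\|y\|^2},\qquad s=\frac1{\|y\|}.$$
Finally, let
$$\gamma_k=\sup_{a\in\ell^2\setminus\{0\}}\frac{\sum_{j\ne k}a_jv_j}{\mathbb E\|Y_a\|}.$$

**Theorem 3.1.** *Consider the model of Section 2.1.*

(a) *The minimum of $\operatorname{ess\,sup}\|\psi\|$ over admissible $\psi$ equals $\gamma_k$, and*
$$\sqrt{\pi/2}\,\sqrt{V_k}\le\gamma_k\le\frac\pi2\sqrt{V_k}.$$

(b) *For each $c>\gamma_k$ there is a bounded operator $M_c\ge I$, diagonal in the basis $(\phi_j)$, such that*
$$\psi_c(x)=H_c\big(\langle x,\phi_k\rangle M_cRx\big)$$
*is admissible. Up to null sets, $\psi_c$ is the only minimizer of $P\|\psi\|^2$ among admissible functions with $\|\psi\|\le c$.*

(c) *This operator satisfies*
$$\mathbb E F\big(M_c\sqrt{\lambda_k}RX/c\big)\,M_c=I, \tag{2}$$
*and $\|M_c\|_+$ is bounded by a finite nonincreasing function of $c/\gamma_k$ alone.*

**Remark 3.1.** The price of robustness is bounded uniformly in $\Gamma$ and $k$. By (a), the efficiency $V_k/P\|\psi_c\|^2$ is at least $4/\pi^2$. It also tends to one, uniformly, as $c/\sqrt{V_k}\to\infty$. To see this, compare $\psi_c$ with the admissible function $\sum_jv_jh(\xi_k\xi_j)\phi_j$, where $h$ is the identity clipped at a large level and rescaled so that $\mathbb E[h(\xi_k\xi_j)\xi_k\xi_j]=1$.

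## 4. A functional with the optimal influence function

### 4.1. Averaging the projection index

Let $\tilde P$ be any probability measure on $\mathcal H$. Our projection index is the squared median absolute deviation about zero,
$$Q(\theta)=\left\{\frac{\operatorname{median}_{x\sim\tilde P}|\langle\theta,x\rangle|}{\Phi^{-1}(3/4)}\right\}^2,$$
using the lower median.

A *weight* is a bounded positive operator $W$ with bounded inverse. Let $\zeta$ be an isonormal Gaussian process on $\mathcal H$. The random direction $\theta=W^{-1/2}\zeta$ is defined through its projections $\langle\theta,x\rangle=\zeta(W^{-1/2}x)$, in a jointly measurable version. Denote its law by $\mu_W$. For a sample $x_1,\dots,x_n$, the projections are simply a Gaussian vector with covariances $\langle x_i,W^{-1}x_l\rangle$.

When $Q\in L^2(\mu_W)$, define
$$\mathcal A_W=W^{1/2}SW^{1/2},\qquad\text{where }\ \langle\alpha,S\alpha\rangle=\tfrac12\operatorname{cov}\big(Q(\theta),\zeta(\alpha)^2\big). \tag{3}$$
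Here $S$ is a self-adjoint Hilbert–Schmidt operator (Lemma A.2.1). Thus $\mathcal A_W$ is the least squares fit of a quadratic form to $Q$, with an intercept.

For a compact self-adjoint $\Sigma$, let $\lambda_j(\Sigma)$ be its $j$-th max–min value and $g_k(\Sigma)$ the corresponding gap. Start with $\Sigma_0=\mathcal A_I$, and let $h_0$ be the least integer power of 2 not below $\int Q\,d\mu_I$. For $i=0,1,\dots$, proceed as follows.

1. Let $\ell_i$ be an integer multiple of $h_i$ nearest to $\lambda_k(\Sigma_i)$.
2. Put $W_i=|\Sigma_i-\ell_iI|+h_iI$ and $\Sigma_{i+1}=\mathcal A_{W_i}$.
3. If $h_i\le g_k(\Sigma_{i+1})$, stop and return $\hat\Sigma=\Sigma_{i+1}$. Otherwise put $h_{i+1}=h_i/2$.

### 4.2. The correction step

Let $(\hat\lambda,\hat u)$ be the $k$-th eigenpair of $\hat\Sigma$. Let $\hat R$ equal $(\hat\lambda I-\hat\Sigma)^{-1}$ on $\hat u^\perp$, with $\hat R\hat u=0$. Fix the desired sensitivity $c$ and a constant $K\ge1$. Following (2), let $\hat M$ minimize the residual
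$$\Big\|\int F\big(M\hat\lambda^{1/2}\hat Rx/c\big)\,d\tilde P(x)\;M-I\Big\|_+ \tag{4}$$
over the set $\mathcal M$ of self-adjoint operators with $\|M\|_+\le K$. Define
$$\hat\psi(x)=H_c\big(\langle x,\hat u\rangle\hat M\hat Rx\big),\qquad T_c(\tilde P)=\frac{\hat u+\tilde P\hat\psi}{\|\hat u+\tilde P\hat\psi\|}. \tag{5}$$

If the minimum in (4) is not attained, take a minimizing sequence. The corresponding functions $\hat\psi$ are bounded by $c$ and equicontinuous on bounded sets. Hence a subsequence converges weakly at every $x$, and we use its limit as $\hat\psi$. If any other step is undefined, $T_c$ is an arbitrary unit vector.

**Proposition 4.1.** *For all $c$ and $K$, the functional $T_c$ is Fisher-consistent at Gaussian scale mixtures. That is, if $X$ is as in Section 2.1, $Z>0$ is independent of $X$, and $\tilde P$ is the law of $ZX$, then $T_c(\tilde P)=\phi_k$.*

No moment of $Z$ is required. By [6], elliptical laws of infinite rank are Gaussian scale mixtures.

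### 4.3. The main result

Let $P_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ from $P$. We evaluate $T_c$ at
$$\tilde P=(1-\epsilon)P_n+\epsilon G .$$
The conclusions hold for all $G$ at once, so the outliers may be chosen after seeing the sample.

**Theorem 4.1.** *Consider the model of Section 2.1. Let $c>\gamma_k$, and assume that*
$$\|M_c\|_+\le K,\qquad b_k/K\le c\le Kr_k. \tag{6}$$
*Put*
$$\eta=\epsilon+n^{-1/2},\qquad\Theta=\eta\,r_k\,(r_k/b_k)^{3/2}.$$
*There is a constant $C$, depending only on $K$, with the following property. If $t\ge1$ and $Ct^3\Theta\le1$, then with probability at least $1-C/t-Cm_k(\eta r_k)^4$, for every probability measure $G$,*
$$\Big\|T_c(\tilde P)-\phi_k-\frac1n\sum_{i=1}^n\psi_c(X_i)-\epsilon\int\hat\psi\,dG\Big\|\le Ct^3\Theta\,c\,\eta. \tag{7}$$
*On the same event, for all $x\in\mathcal H$,*
$$\|\hat\psi(x)\|\le c,\qquad\|\hat\psi(x)-\psi_c(x)\|\le Ct^2\Theta\,c\,\frac{\|x\|^2}{g_kr_k}. \tag{8}$$
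*If $P_n$ is replaced by $P$, these conclusions hold surely, with $\eta=\epsilon>0$, $t=1$, and the sample average replaced by zero.*

For fixed $\Gamma$, $k$ and $c>\gamma_k$, condition (6) holds as soon as $K$ is large enough. So every point of the frontier in Theorem 3.1(b) is attained.

**Corollary 4.1.** *Fix $\Gamma$ and $k$ as in Section 2.1, $c>\gamma_k$, and $K$ satisfying (6). Then:*

(a) $\mathrm{IF}(x;T_c,P)=\psi_c(x)$ *for every* $x\in\mathcal H$;

(b) $\sup_G\|T_c((1-\epsilon)P+\epsilon G)-\phi_k\|=c\epsilon+o(\epsilon)$ *as* $\epsilon\downarrow0$;

(c) $\sqrt n\,(T_c(P_n)-\phi_k)$ *converges in law in $\mathcal H$ to* $N(0,P(\psi_c\otimes\psi_c))$.

*In particular, $\gamma_k$ is the infimum of the gross-error sensitivities of Fisher-consistent functionals that are differentiable along the model. Among those with sensitivity at most $c$, the functional $T_c$ has the least value of $P\|\mathrm{IF}\|^2$.*

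## 5. Directions of increasing order

The constant in Theorem 4.1 does not depend on the spectrum, so $k$ may grow with $n$.

**Corollary 5.1.** *Let $c=\kappa\gamma_k$ for a fixed $\kappa>1$, and let $k$ and $\epsilon$ depend on $n$. Assume one of the following:*

(i) $\lambda_j=j^{-a}$ *with $a>1$, and* $k\log^{5/2}(k+1)\,\eta\to0$;

(ii) $\lambda_j=e^{-aj}$ *with $a>0$, and* $k^{5/2}\eta\to0$.

*Let $K$ be a sufficiently large constant, depending only on $a$ and $\kappa$. Then*
$$\sup_G\Big\|T_c(\tilde P)-\phi_k-\frac1n\sum_{i=1}^n\psi_c(X_i)\Big\|\le c\epsilon+o_P(c\eta).$$
*Both $c$ and $(P\|\psi_c\|^2)^{1/2}$ are of order $k$ in case (i), and of order one in case (ii).*

The range in (i) cannot be enlarged by more than the logarithmic factor. Indeed, a rotation by $s$ in the plane of $\phi_k,\phi_{k+1}$ gives a Kullback–Leibler divergence $\sin^2s/(2v_{k+1}^2)$, and $v_{k+1}\asymp k$. The usual two-point arguments [7,22] then show that, in the gross-error model, every estimator has worst-case error at least of order $\min(1,k\eta)$.

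For comparison, the influence function of the $k$-th spherical direction [9] is
$$\frac{\langle x,\phi_k\rangle}{\|x\|^2}\sum_{j\ne k}\frac{\langle x,\phi_j\rangle}{\tilde\lambda_k-\tilde\lambda_j}\phi_j,\qquad
\tilde\lambda_j=\mathbb E\frac{\lambda_j\xi_j^2}{\|X\|^2}=\int_0^\infty\frac{\lambda_j\,\mathbb Ee^{-s\|X\|^2}}{1+2s\lambda_j}\,ds .$$
The integral gives $|\tilde\lambda_k-\tilde\lambda_j|\le|\lambda_k-\lambda_j|\,\mathbb E\|X\|^{-2}$. Taking $x=\phi_k+\phi_{k\pm1}$ shows that the sensitivity is at least $1/(2g_k\mathbb E\|X\|^{-2})$. Table 1 summarizes the comparison.

**Table 1.** Order of the gross-error sensitivity of the $k$-th direction.

| Eigenvalues | Classical | Projection pursuit [2] | Spherical | $T_c$ with $c=\kappa\gamma_k$ |
|---|---|---|---|---|
| $j^{-a}$ | $\infty$ | $\infty$ | at least $k^{a+1}$ | $k$ |
| $e^{-aj}$ | $\infty$ | $\infty$ | at least $e^{ak}$ | $1$ |

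These results also bear on diagnostics. Bali and Boente [2, Section 5] flag a curve when a truncated robust estimate of its classical influence is large. The vector $\langle x,\hat u\rangle\hat Rx$ is such an estimate, with no truncation. Formula (5) standardizes this diagnostic by $\hat M$ and clips it at $c$. By Corollary 4.1, this use of the diagnostic is optimal in Hampel's sense.

## 6. Conclusions

At a Gaussian model, the influence on a functional principal direction can be bounded by a universal multiple of the classical asymptotic standard error, whatever the order of the direction. The whole efficiency–sensitivity frontier above $\gamma_k$ is attained by projection-based functionals. For polynomial spectra, their influence function describes the estimators for almost all orders that can be estimated.

Optimality is proved at Gaussian laws with known centre, within the class of Section 2.2. At other Gaussian scale mixtures we prove only Fisher-consistency. The constants $c$ and $K$ are chosen by the user, and we have not studied numerical implementation.

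## Appendix

We drop the index $k$ from $\lambda_k,\phi_k,g_k,b_k,r_k,m_k,\gamma_k$, and put $\Lambda=r/b\ge1$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend at most on $K$. "Diagonal" refers to the basis $(\phi_j)$.

Let $U$ be standard normal, $H=H_1$ and $f(\tau)=2\Phi(\tau^{-1/2})-1$. Direct integration gives
$$J(y):=\mathbb E[UH(Uy)]=f(\|y\|^2)\,y,$$
$$F(y)=J'(y)=\mathbb E[U^2H'(Uy)]=f(\|y\|^2)I+2f'(\|y\|^2)\,y\otimes y. \tag{A.1}$$
The function $f$ is smooth on $[0,\infty)$, and $|f^{(l)}(\tau)|\lesssim(1+\tau)^{-l-1/2}$ for $l\le2$. Hence $F$ is Lipschitz from $\mathcal H$ to the norm $\|\cdot\|_+$. Also $\|F\|_+\le2$, and
$$\nu(\rho)I\le F(y)\le I\quad\text{for }\|y\|\le\rho,\qquad\text{where }\nu(\rho)=\mathbb E[U^2\mathbb I_{\{|U|\le1/\rho\}}]>0. \tag{A.2}$$

### A.1. Proof of Theorem 3.1

(a) Jensen's inequality, applied in both directions, gives
$$\sqrt{2/\pi}\,\|a\|\le\mathbb E\Big\|\sum_ja_j\xi_j\phi_j\Big\|\le\|a\|.$$
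Multiplying by $\mathbb E|\xi_k|=\sqrt{2/\pi}$ yields the bounds on $\gamma$. If $\psi$ is admissible, then by (1)
$$\langle a,v\rangle=\mathbb E\langle\psi,Y_a\rangle\le\operatorname{ess\,sup}\|\psi\|\;\mathbb E\|Y_a\|.$$
So $\operatorname{ess\,sup}\|\psi\|\ge\gamma$.

Since $\mathbb E\|Y_a\|$ is an equivalent norm on $\ell^2$, the supremum defining $\gamma$ is attained at some $a\ne0$. This point minimizes $\gamma\mathbb E\|Y_a\|-\langle a,v\rangle$. As $Y_a\neq0$ almost surely, we may differentiate in $a_j$. This gives the $j$-th coordinate of (1) for $\psi=\gamma Y_a/\|Y_a\|$. The other coordinates of $P(\psi\xi_k\xi_j)$ vanish by the symmetry $\xi_j\mapsto-\xi_j$, and $P\psi=0$ by the symmetry $\xi_k\mapsto-\xi_k$.

(b) and (c). Let $\rho_c(s)=s^2/2$ for $s\le c$, and $\rho_c(s)=cs-c^2/2$ for $s>c$. The function
$$\mathcal D(a)=\mathbb E\rho_c(\|Y_a\|)-\langle a,v\rangle$$
is convex and continuous, and $\mathcal D(a)\ge(c-\gamma)\mathbb E\|Y_a\|-c^2/2$. It therefore has a minimizer $a$. Since $\mathcal D(a)\le\mathcal D(0)=0$,
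$$\mathbb E\|Y_a\|\le\frac{c^2}{2(c-\gamma)}. \tag{A.3}$$
Differentiation and symmetry show, as in (a), that $H_c(Y_a)$ is admissible. For every admissible $\psi$,
$$\mathbb E\|\psi-Y_a\|^2=\mathbb E\|\psi\|^2-2\langle a,v\rangle+\mathbb E\|Y_a\|^2 .$$
Under the constraint $\|\psi\|\le c$, the left side is minimized pointwise, and uniquely, by $H_c(Y_a)$.

Now put $y=c^{-1}\sum_ja_j\xi_j\phi_j$ and $D=\mathbb EF(y)$. By symmetry $D$ is diagonal. By (A.3), $\mathbb E\|y\|\le L:=c/(c-\gamma)$. Markov's inequality and (A.2) then give $\nu_0I\le D\le I$, with $\nu_0=\nu(2L)/2$. By (1) and Gaussian integration by parts,
$$v_j\phi_j=c\,\mathbb E[J(y)\xi_j]=a_jD\phi_j .$$
With $M_c=D^{-1}$, this says that $Y_a=M_cY_v$ and $y=M_c\sqrt\lambda RX/c$. This proves (b) and (2).

Finally, $D=\bar fI-B$ with $\bar f\ge\nu_0$ and $\|B\|_{\rm HS}\le1$. Hence $M_c=(I+BM_c)/\bar f$, and $\|M_c\|_+\le\nu_0^{-1}+\nu_0^{-2}$. $\square$

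### A.2. The preliminary operator

For a weight $W$, put $\|A\|_W=\|W^{-1/2}AW^{-1/2}\|_{\rm HS}$. If $W'\le sW$, then $\|A\|_W\le s\|A\|_{W'}$. Write
$$W(h)=|\Gamma-\lambda I|+hI,\qquad q(\theta)=\sum_j\lambda_j\langle\theta,\phi_j\rangle^2 .$$
Suppose $\Sigma$ is self-adjoint and $\|\Sigma-\Gamma\|_{W(h)}\le d<1$. Then $\Sigma$ lies between $\Gamma-dW(h)$ and $\Gamma+dW(h)$, and both are increasing functions of $\Gamma$. The max–min principle gives
$$|\lambda_j(\Sigma)-\lambda_j|\le d\,(|\lambda_j-\lambda|+h)\qquad\text{for all }j. \tag{A.4}$$

**Lemma A.2.1.**

(a) *If $Q\in L^2(\mu_W)$, then $S$ in (3) is Hilbert–Schmidt and $\|\mathcal A_W-\Gamma\|_W\le2^{-1/2}\|Q-q\|_{L^2(\mu_W)}$.*

(b) *If $\|W'-W\|_W\le1/4$, then $\mu_{W'}$ and $\mu_W$ are equivalent, and $\|\chi\|_{L^2(\mu_{W'})}\le\sqrt2\,\|\chi\|_{L^4(\mu_W)}$ for every $\chi$.*

(c) *Let $A,A'$ be bounded self-adjoint operators with orthonormal eigenbases. Put $W=|A|+hI$ and $W'=|A'|+hI$, with $h>0$. If $d=\|A'-A\|_W\le1/2$, then $\|W'-W\|_W\le2d$.*

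**Proof.** (a) For self-adjoint $B$ of finite rank, the quadratic form $\langle\zeta,B\zeta\rangle$ has variance $2\|B\|_{\rm HS}^2$. By the Cauchy–Schwarz inequality, the linear map $Q\mapsto S$ therefore has norm at most $2^{-1/2}$ from $L^2(\mu_W)$ to the Hilbert–Schmidt operators. Since $\operatorname{cov}(\zeta(\alpha)^2,\zeta(\beta)^2)=2\langle\alpha,\beta\rangle^2$, it sends $q$ to $W^{-1/2}\Gamma W^{-1/2}$.

(b) Let $e_l$ be the eigenvalues of $W^{-1/2}W'W^{-1/2}-I$. In the corresponding eigenbasis, the coordinates of $W^{1/2}\theta$ are independent. They have variance $1$ under $\mu_W$ and $(1+e_l)^{-1}$ under $\mu_{W'}$. The measures are equivalent by Kakutani's theorem, and
$$\int\Big(\frac{d\mu_{W'}}{d\mu_W}\Big)^2d\mu_W=\prod_l\frac{1+e_l}{\sqrt{1+2e_l}}\le\exp\Big(\sum_le_l^2\Big)\le2 .$$
Apply the Cauchy–Schwarz inequality.

(c) This is a weighted form of the inequality in [1]. Let $Ae=\alpha e$ and $A'e'=\alpha'e'$. Then
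$$|\langle e,(W'-W)e'\rangle|=\big||\alpha'|-|\alpha|\big|\,|\langle e,e'\rangle|\le|\langle e,(A'-A)e'\rangle| .$$
Put $L=W^{-1/2}W'^{1/2}$. Summing over the two eigenbases,
$$\|L-(L^*)^{-1}\|_{\rm HS}=\|W^{-1/2}(W'-W)W'^{-1/2}\|_{\rm HS}\le\|W^{-1/2}(A'-A)W'^{-1/2}\|_{\rm HS}\le d\|L^{-1}\|.$$
By the polar decomposition, every $s$ in the spectrum of $|L|$ satisfies $|s-1/s|\le d\|L^{-1}\|$. The smallest $s$ gives $\|L^{-1}\|^2\le(1-d)^{-1}\le2$, and then the largest gives $\|L\|\le\sqrt2$. Therefore
$$\|W'-W\|_W=\|(L-(L^*)^{-1})L^*\|_{\rm HS}\le2d. \qquad\square$$

**Lemma A.2.2.** *Let $\epsilon\le1/8$ and $t\ge1$. Outside an event of probability $O(t^{-4}+m(\eta r)^4)$, the iteration of Section 4.1 stops for every $G$, and*
$$\|\hat\Sigma-\Gamma\|_{W(g)}\lesssim t\eta r .$$
*With $P$ in place of $P_n$, this holds surely with $t=1$ and $\eta=\epsilon$, provided $\epsilon r$ is below an absolute constant.*

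**Proof.** *Step 1: deterministic weights.* Let $\mathcal W$ consist of $(\operatorname{tr}\Gamma)I$ and of all weights $|\Gamma-\ell I|+hI$ such that
$$h\in2^{\mathbb Z},\qquad g/4\le h\le4\operatorname{tr}\Gamma,\qquad\ell\in h\mathbb Z,\qquad|\ell-\lambda|\le h.$$
There are $O(m)$ of them. Each weight of the second kind lies between $W(h)/2$ and $2W(h)$. Hence $\operatorname{tr}(\Gamma W^{-1})\le8r$ for all $W\in\mathcal W$, and Minkowski's inequality gives $\|q\|_{L^4(\mu_W)}\lesssim r$.

These weights are diagonal. So, for each $x$, the projection $\langle\theta,x\rangle=\sum_j\langle\theta,\phi_j\rangle\langle x,\phi_j\rangle$ is an almost surely convergent series. We use this version for $\mu_W$ and for all measures equivalent to it.

Fix $\theta$ with $0<q(\theta)<\infty$. The variables $U_i=\langle\theta,X_i\rangle/\sqrt{q(\theta)}$ are independent standard normal. Whatever $G$ is, the median of $|\langle\theta,x\rangle|$ under $\tilde P$ lies between its quantiles of orders $1/2\pm\epsilon$ under $P_n$. Thus
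$$|Q(\theta)-q(\theta)|\le e(\theta)q(\theta),$$
where $e(\theta)$ is determined by those two quantiles and does not depend on $G$.

Let $D_n$ be the Kolmogorov distance between the empirical and true laws of the $|U_i|$. If $D_n\le1/8$, then $e(\theta)\lesssim\epsilon+D_n$. In all cases, $e(\theta)\lesssim1+n^{-1}\sum_iU_i^2$. The Dvoretzky–Kiefer–Wolfowitz bound $\mathbb P(D_n>s)\le2e^{-2ns^2}$ therefore gives $\mathbb Ee(\theta)^4\lesssim\eta^4$. By Fubini's theorem,
$$\delta(W):=\|eq\|_{L^4(\mu_W)}\qquad\text{satisfies}\qquad\mathbb E\,\delta(W)^4\lesssim(\eta r)^4 .$$
So, outside an event of the stated probability, the following two facts hold:

- $\delta:=\max_{W\in\mathcal W}\delta(W)\le1/100$;
- $\delta(W)\le t\eta r$ for the $O(1)$ weights of the second kind with $h\le2g$.

With $P$ in place of $P_n$, we have $\delta\lesssim\epsilon r$ surely.

*Step 2: the iteration.* We show by induction that, as long as the iteration runs,
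$$g/4\le h_i\le4\operatorname{tr}\Gamma,\qquad\|\Sigma_i-\Gamma\|_{W(h_i)}\le6\delta . \tag{A.5}$$
Rescaling $W$ does not change $\mathcal A_W$. Hence Lemma A.2.1(a) gives $\|\Sigma_0-\Gamma\|_{\rm HS}\le\delta\operatorname{tr}\Gamma$. Also $|\int Q\,d\mu_I-\operatorname{tr}\Gamma|\le\delta\operatorname{tr}\Gamma$. This proves (A.5) for $i=0$.

Assume (A.5) at step $i$. By (A.4), $|\ell_i-\lambda|\le h_i$, so $W^\circ=|\Gamma-\ell_iI|+h_iI$ belongs to $\mathcal W$. We have $\|\Sigma_i-\Gamma\|_{W^\circ}\le12\delta$. By Lemma A.2.1(c),
$$\|W_i-W^\circ\|_{W^\circ}\le24\delta\le1/4 .$$
Parts (a) and (b) of that lemma now transfer the bound for the deterministic weight $W^\circ$ to the data-dependent weight $W_i$:
$$\|\Sigma_{i+1}-\Gamma\|_{W_i}\le\delta(W^\circ).$$
Since $W_i\le\frac54W^\circ\le3W(h_i)$, we get
$$\|\Sigma_{i+1}-\Gamma\|_{W(h_i)}\le3\delta(W^\circ). \tag{A.6}$$
Halving $h_i$ at most doubles this norm, which gives the second part of (A.5) at step $i+1$.

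By (A.4) and (A.6), $|g_k(\Sigma_{i+1})-g|\le0.03\,(g+2h_i)$. So the iteration stops if $h_i\le g/2$, which gives the first part of (A.5). Conversely, it can stop only if $h_i\le2g$. At the last step, (A.6) then yields $\|\hat\Sigma-\Gamma\|_{W(g)}\le6\delta(W^\circ)\lesssim t\eta r$. $\square$

### A.3. Four auxiliary lemmas

From now on $W=W(g)$. Define
$$\|A\|_\diamond=\inf\{\|D\|+\|B\|_{\rm HS}:\ A=D+B,\ D\text{ diagonal}\}.$$
The operators with finite norm form a Banach algebra, on which taking adjoints is an isometry. Moreover $\|A\|\le\|A\|_\diamond\le\|A\|_+$.

**Lemma A.3.1.** *If $\|\hat\Sigma-\Gamma\|_W\le d$, with $d$ below an absolute constant, then*
$$|\hat\lambda-\lambda|\le dg,\qquad\|W^{1/2}(\hat u-\phi)\|\lesssim d\sqrt g,\qquad\|W^{1/2}(\hat R-R)W^{1/2}\|_\diamond\lesssim d, \tag{A.7}$$
$$\langle\hat u,\Gamma\hat u\rangle=\lambda(1+O(d)),\qquad\hat R\Gamma\hat u=-(\hat u-\phi)+O(d^2). \tag{A.8}$$

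**Proof.** By (A.4), the first bound holds and $\hat\lambda$ is a simple isolated eigenvalue. Put $\Delta=\hat\Sigma-\Gamma-(\hat\lambda-\lambda)I$. Since $W\ge gI$, we have $\|W^{-1/2}\Delta W^{-1/2}\|_\diamond\le2d$.

The component of $\hat u$ orthogonal to $\phi$ is $\hat u_\perp=R\Delta\hat u$, and $\|W^{1/2}RW^{1/2}\|\le2$. Hence
$$\|W^{1/2}\hat u_\perp\|\le4d\big(\sqrt g+\|W^{1/2}\hat u_\perp\|\big).$$
So $\|W^{1/2}\hat u_\perp\|\lesssim d\sqrt g$, $\|\hat u_\perp\|\lesssim d$ and $1-\langle\hat u,\phi\rangle\lesssim d^2$. This gives the second bound in (A.7) and the first in (A.8).

Next let
$$N=\lambda I-\Gamma+g\,\phi\otimes\phi,\qquad\hat N=\hat\lambda I-\hat\Sigma+g\,\hat u\otimes\hat u .$$
Then $\|W^{1/2}N^{-1}W^{1/2}\|_\diamond\le2$ and $\|W^{-1/2}(\hat N-N)W^{-1/2}\|_\diamond\lesssim d$. A Neumann series gives $\|W^{1/2}(\hat N^{-1}-N^{-1})W^{1/2}\|_\diamond\lesssim d$. Now $R=N^{-1}-\phi\otimes\phi/g$, and likewise for $\hat R$. So the third bound in (A.7) follows from the second.

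Finally, $\hat R\hat u=0$ and $(\Gamma-\lambda I)\phi=0$. Therefore
$$\hat R\Gamma\hat u=\hat R(\Gamma-\lambda I)(\hat u-\phi)=-\hat u_\perp+(\hat R-R)(\Gamma-\lambda I)(\hat u-\phi).$$
By (A.7), the last term is $O(d^2)$. $\square$

Put $z_0(x)=\sqrt\lambda Rx/c$ and $\bar F(M)=\mathbb EF(Mz_0)$. Note that $\mathbb E\|z_0\|^2=V_k/c^2\le1$.

**Lemma A.3.2.** *If $M$ and $M_c$ belong to $\mathcal M$, then $\|M-M_c\|_+\lesssim\|\bar F(M)M-I\|_+$.*

**Proof.** Put $y=Mz_0$, $y'=M_cz_0$ and $\sigma^2=\mathbb E\|y-y'\|^2$. Gaussian integration by parts and (2) give
$$\mathbb E\langle J(y)-J(y'),y-y'\rangle=\mathbb E\big\langle(\bar F(M)M-I)z_0,\,y-y'\big\rangle\le\sigma\,\|\bar F(M)M-I\| .$$
The integrand on the left is nonnegative. By (A.2), it is at least $\nu(5K)\|y-y'\|^2$ when $\|y\|,\|y'\|\le5K$. This condition fails with probability at most $1/12$, and $\mathbb E\|y-y'\|^4\le3\sigma^4$. By the Cauchy–Schwarz inequality, the left side is thus at least $\nu(5K)\sigma^2/2$.

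Hence $\sigma\lesssim\|\bar F(M)M-I\|$. Since $F$ is Lipschitz, $\|\bar F(M)-\bar F(M_c)\|_+\lesssim\sigma$. The lemma follows from the identity $M-M_c=M_c(\bar F(M_c)M-I)$. $\square$

**Lemma A.3.3.** *Uniformly in $y,w\in\mathcal H$, we have $\mathbb EH(Uy+U^2w)=F(y)w+O(\|w\|^2)$.*

**Proof.** The map $H$ is 1-Lipschitz and has bounded second derivative off the unit sphere. So, for $\|p\|\ne1$,
$$\|H(p+h)-H(p)-H'(p)h\|\lesssim\|h\|^2+\|h\|\,\mathbb I_{\{|\|p\|-1|\le\|h\|\}} .$$
Since $\mathbb EH(Uy)=0$, by (A.1) it suffices to show that $\mathbb E[U^2\mathbb I_E]\lesssim\|w\|$, where
$$E=\big\{\big||U|\,\|y\|-1\big|\le U^2\|w\|\big\}.$$
The part of $E$ on which $U^2\|w\|>1/2$ contributes at most $6\|w\|$. On the rest of $E$ we have $y\neq0$ and, with $s=1/\|y\|$,
$$s/2\le|U|\le3s/2,\qquad\big||U|-s\big|\le3s^3\|w\| .$$
This part contributes $O(s^5\Phi'(s/2)\|w\|)=O(\|w\|)$. $\square$

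**Lemma A.3.4.** *Let $\{\chi_\vartheta\}$ be a pointwise separable class of real functions that contains $0$. Suppose that*
$$|\chi_\vartheta(x)-\chi_{\vartheta'}(x)|\le\sum_{l=1}^4\big|\langle a_l(\vartheta)-a_l(\vartheta'),Z_l(x)\rangle\big|,$$
*where $a_l$ and $Z_l$ take values in Hilbert spaces and $\|a_l\|\le1$. Then*
$$\mathbb E\sup_\vartheta|(P_n-P)\chi_\vartheta|\lesssim n^{-1/2}\sum_l(\mathbb E\|Z_l\|^2)^{1/2}.$$

**Proof.** We use Maurer's contraction inequality [18]. If real functions $u_i$ and $\ell^2$-valued functions $w_i$ on a countable set satisfy $|u_i(\vartheta)-u_i(\vartheta')|\le\|w_i(\vartheta)-w_i(\vartheta')\|$, then, for independent random signs,
$$\mathbb E\sup_\vartheta\sum_i\varepsilon_iu_i(\vartheta)\le\sqrt2\,\mathbb E\sup_\vartheta\sum_{i,l}\varepsilon_{il}w_{il}(\vartheta).$$
Symmetrize, and apply this with $w_{il}=2\langle a_l(\vartheta),Z_l(X_i)\rangle$. Absolute values cost a factor 2, because the class contains $0$. Conclude with $\mathbb E\|\sum_i\varepsilon_iZ_l(X_i)\|\le(n\mathbb E\|Z_l\|^2)^{1/2}$. $\square$

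To apply this lemma to quadratic forms, let $z$ be a centred Gaussian element with independent coordinates $z_j$ of variances $\sigma_j^2$, where $\sum_j\sigma_j^2\le1$. Put
$$\Xi(z)=\big(z\otimes z,\ (z_j^2/\sigma_j)_{j:\sigma_j>0}\big).$$
Each moment of $\|\Xi(z)\|$ is bounded by an absolute constant, by Minkowski's inequality. Splitting $A$ into a diagonal part and a Hilbert–Schmidt part shows that
$$\langle z,Az\rangle=\langle a,\Xi(z)\rangle\qquad\text{for some nonrandom $a$ with }\|a\|\le2\|A\|_\diamond . \tag{A.9}$$

### A.4. Proof of Theorem 4.1

We take $C$ large, so that $t^3\Theta$ is as small as needed. In particular $\epsilon\le1/8$. We prove the bounds for every $\hat M\in\mathcal M$ whose residual (4) is within $\eta$ of the infimum. They pass to weak limits, so this also covers an unattained minimum.

Work on the event of Lemma A.2.2. There Lemma A.3.1 applies with a deterministic $d\asymp t\eta r$. Put
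$$z(x)=W^{-1/2}x/\sqrt r,\qquad\omega=t^2\eta r\sqrt\Lambda .$$
Then $\mathbb E\|z\|^2\le1$. All the further events below depend only on $X_1,\dots,X_n$.

*Step 1: the standardizing operator.* By (A.1), $\|(P_n-P)F(Mz_0)\|_+$ equals
$$\big|(P_n-P)f(\tau_M)\big|+2\sup_{\|B\|_{\rm HS}\le1}\big|(P_n-P)\{f'(\tau_M)\langle z_0,MBMz_0\rangle\}\big|,$$
where $\tau_M=\langle z_0,M^2z_0\rangle$. For $M\in\mathcal M$, both quadratic forms have the representation (A.9) with bounded coefficients. The functions $f'$ and $f''$ are bounded, and $|\langle z_0,MBMz_0\rangle|\le K^2\|z_0\|^2$. So Lemma A.3.4 applies to both classes, after subtracting $f(0)$ from the first, with $Z_l$ equal to multiples of $\Xi(z_0)$ and $\|z_0\|^2\Xi(z_0)$.

By Markov's inequality, outside an event of probability $O(1/t)$,
$$\sup_{M\in\mathcal M}\|(P_n-P)F(Mz_0)\|_+\le\frac t{\sqrt n},\qquad P_n\|z\|\le t,\qquad\|P_n\psi_c\|\le\frac{tc}{\sqrt n}. \tag{A.10}$$
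Let $\hat z=\hat\lambda^{1/2}\hat Rx/c$. By (A.7) and $c\ge b/K$,
$$\|\hat z-z_0\|\lesssim d\,\frac{\sqrt{br}}c\,\|z\|\lesssim d\sqrt\Lambda\,\|z\| . \tag{A.11}$$
Since $F$ is bounded and Lipschitz,
$$\sup_{M\in\mathcal M}\|\tilde PF(M\hat z)-\bar F(M)\|_+\lesssim\epsilon+td\sqrt\Lambda+t/\sqrt n\lesssim\omega .$$
By (2), the residual of $M_c$ is then $O(\omega)$, and hence so is that of $\hat M$. It follows that $\|\bar F(\hat M)\hat M-I\|_+\lesssim\omega$. Lemma A.3.2 gives
$$\|\hat M-M_c\|_+\lesssim\omega . \tag{A.12}$$

*Step 2: the correction cancels the preliminary error.* Keep the estimates fixed and let $X\sim P$ be a new observation. Put
$$s^2=\langle\hat u,\Gamma\hat u\rangle,\qquad U=\langle X,\hat u\rangle/s,\qquad w=\hat M\hat R\Gamma\hat u/c .$$
Gaussian regression gives $s\hat M\hat RX/c=Uw+Y'$, with $Y'$ independent of $U$. So $\hat\psi(X)=cH(UY'+U^2w)$, and Lemma A.3.3 yields
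$$P\hat\psi=\mathbb EF(Y')\,\hat M\hat R\Gamma\hat u+O(c\|w\|^2).$$
By (A.8), $\|w\|\lesssim d/c$, and $c\ge1/K$. By (A.8), (A.11) and (A.12), $\mathbb E\|Y'-M_cz_0\|\lesssim\omega$. Hence $\|\mathbb EF(Y')\hat M-I\|\lesssim\omega$. Using (A.8) once more,
$$\|\hat u+P\hat\psi-\phi\|\lesssim d\omega\lesssim t^3\eta^2r^2\sqrt\Lambda=t^3\Theta\,b\,\eta\lesssim t^3\Theta\,c\,\eta . \tag{A.13}$$

*Step 3: the empirical term.* We have $\hat\psi=cH(\langle p,z\rangle Az)$ and $\psi_c=cH(\langle p_0,z\rangle A_0z)$, where
$$p=\sqrt{r/\lambda}\,W^{1/2}\hat u,\qquad A=\sqrt{\lambda r}\,\hat M\hat RW^{1/2}/c,$$
and $p_0,A_0$ are defined in the same way from $\phi,M_c,R$. Thus
$$\langle p_0,z\rangle=\xi_k,\qquad A_0z=M_cz_0,\qquad\|p_0\|+\|A_0\|_\diamond\lesssim\sqrt\Lambda .$$
By (A.7) and (A.12), there is a deterministic $\varrho\asymp\omega\sqrt\Lambda$, with $\varrho\le1$, such that
$$\|p-p_0\|\le\varrho,\qquad\|A-A_0\|_\diamond\le\varrho . \tag{A.14}$$
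Note that $\varrho\sqrt\Lambda\asymp t^2\Theta$. Since $H$ is 1-Lipschitz and $\|z(x)\|^2\le\|x\|^2/(gr)$, this proves (8).

Now let $(p,A)$ range over the whole set (A.14), and let $\|e\|\le1$. Put
$$\alpha=\langle p,z\rangle,\qquad\beta=\langle e,Az\rangle,\qquad\tau=\|Az\|^2,\qquad\Omega=\operatorname{sign}(\alpha)\min(|\alpha|,\tau^{-1/2}).$$
A subscript $0$ denotes the same quantities at $(e,p_0,A_0)$. Then
$$\chi:=\big\langle e,\,H(\alpha Az)-H(\alpha_0A_0z)\big\rangle=\beta\Omega-\beta_0\Omega_0 .$$
For two choices of $(e,p,A)$,
$$\chi-\chi'=\{(\beta-\beta_0)-(\beta'-\beta_0')\}\,\Omega+\beta'(\Omega-\Omega')+(\beta_0-\beta_0')(\Omega-\Omega_0).$$
Let $\bar\alpha=|\xi_k|+\|z\|$ and $\bar\beta=\|A_0z\|+\|z\|$. These have bounded moments, and
$$|\Omega|\le\bar\alpha,\qquad|\beta'|\le\bar\beta,\qquad|\Omega-\Omega'|\le|\alpha-\alpha'|+\bar\alpha^3|\tau-\tau'| .$$
Also $\|A^*A-A_0^*A_0\|_\diamond\lesssim\varrho\sqrt\Lambda$. By (A.9), Lemma A.3.4 therefore applies with $Z_1,\dots,Z_4$ equal to constant multiples of
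$$\varrho\,\bar\alpha z,\qquad\varrho\,\bar\beta z,\qquad\varrho\sqrt\Lambda\,\bar\beta\bar\alpha^3\,\Xi(z),\qquad\varrho\sqrt\Lambda\,(\|z\|+\bar\alpha^3\|z\|^2)A_0z .$$
These account for the increments of $\beta-\beta_0$, $\alpha$, $\tau$ and $\beta_0$, respectively. Each has $L^2$ norm $O(t^2\Theta)$. So, outside a further event of probability $O(1/t)$,
$$\|(P_n-P)(\hat\psi-\psi_c)\|\lesssim t^3\Theta\,c/\sqrt n . \tag{A.15}$$

*Step 4: conclusion.* Since $P\psi_c=0$, (A.13) and (A.15) give
$$\hat u+P_n\hat\psi=\phi+P_n\psi_c+O(t^3\Theta c\eta).$$
By (A.10) and $c\le Kr$, this implies $\|P_n\hat\psi\|\lesssim t\eta r$. Hence $\epsilon\|P_n\hat\psi\|\lesssim t\Theta c\eta$, and
$$\hat u+\tilde P\hat\psi=\phi+E,\qquad E=P_n\psi_c+\epsilon\,G\hat\psi+O(t^3\Theta c\eta).$$
Here $\|E\|\lesssim tc\eta\lesssim t\Theta$. Normalizing $\phi+E$ changes it by $O(|\langle E,\phi\rangle|+\|E\|^2)$, and $\|E\|^2\lesssim t^2\Theta c\eta$.

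It remains to bound $\langle E,\phi\rangle$. We have $\langle\psi_c,\phi\rangle=0$. For any $x$, the vector $y=\hat Rx$ is orthogonal to $\hat u$. Since $M_c\ge I$ is diagonal, (A.7) and (A.12) give
$$|\langle\hat My,\phi\rangle|\lesssim\omega\|y\|,\qquad\|\hat My\|\ge\|y\|/2 .$$
The vector $\hat\psi(x)$ is a multiple of $\hat My$ with norm at most $c$. Hence $|\langle\hat\psi(x),\phi\rangle|\lesssim c\omega$ for all $x$, and $|\langle E,\phi\rangle|\lesssim t^3\Theta c\eta$. This proves (7).

With $P$ in place of $P_n$, the empirical terms vanish and $P\|z\|\le1$. The same argument then applies surely, with $t=1$. $\square$

### A.5. Proofs of Proposition 4.1 and of the corollaries

**Proof of Proposition 4.1.** Under the law of $ZX$, the projection on $\theta$ is distributed as $\sqrt{q(\theta)}\,ZU$. So $Q=sq$ for a constant $s>0$. By Lemma A.2.1(a), applied to $s\Gamma$, we have $\Sigma_i=s\Gamma$ for all $i$. The iteration therefore stops, with $\hat u=\phi$ and $\hat R=R/s$. For any $\hat M$, the function $\hat\psi$ is odd under the reflection $x\mapsto x-2\langle x,\phi\rangle\phi$. This reflection preserves $\tilde P$, so $\tilde P\hat\psi=0$. $\square$

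**Proof of Corollary 4.1.** The last assertion of Theorem 4.1 gives, uniformly in $G$,
$$T_c((1-\epsilon)P+\epsilon G)=\phi+\epsilon\,G\hat\psi+O(\epsilon^2).$$
Taking $G=\delta_x$ and using (8) proves (a). The upper bound in (b) follows from $\|\hat\psi\|\le c$. The lower bound follows from (a), because $\sup_x\|\psi_c(x)\|=c$. For (c), take $\epsilon=0$, let $t\to\infty$ slowly, and apply the central limit theorem in $\mathcal H$.

By Proposition 4.1 and (1), $T_c$ is differentiable along the model. The final claims now follow from Theorem 3.1. $\square$

**Proof of Corollary 5.1.** In case (i), $|\lambda_j-\lambda_k|\asymp|j-k|k^{-a-1}$ for $k/2\le j\le2k$, and $|\lambda_j-\lambda_k|\asymp\max(\lambda_j,\lambda_k)$ otherwise. Summation gives
$$b\asymp k,\qquad V_k\asymp k^2,\qquad r\asymp k\log(k+1),\qquad m\asymp\log(k+1).$$
In case (ii), $b\asymp V_k\asymp1$ and $r\asymp m\asymp k$. Here the constants depend on $a$.

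In both cases, Theorem 3.1 shows that (6) holds with $K$ independent of $k$. Moreover $\Theta\to0$ and $m(\eta r)^4=O(\Theta^4)$. Apply Theorem 4.1 with $t=\Theta^{-1/4}$, and use $\|G\hat\psi\|\le c$. The last claim follows from $V_k\le P\|\psi_c\|^2\le c^2$ and Theorem 3.1(a). $\square$
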